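\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\X}{\mathcal{X}}
\newcommand{\NN}{\tilde N}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hc}{\hat c}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\depth}{depth}
\DeclareMathOperator{\Cov}{Cov}

\title{Short sequences suffice to reconstruct binary level-$1$ phylogenetic networks with arbitrarily long cycles under the CFN model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A level-$1$ phylogenetic network describes an evolutionary history in which lineages may merge, provided that the resulting cycles are vertex-disjoint. Frohn, Holtgrefe, van Iersel, Jones and Kelk gave the first bound on the sequence length sufficient to reconstruct such a network under the CFN model. Their bound is exponential in the depth of the network and in the length of its longest cycle, and so it can be exponential in the number $n$ of taxa. We remove the dependence on cycle length. Our algorithm runs in polynomial time and, for bounded parameters, needs polynomially many sites for every topology. The bound has the optimal dependence on the shortest edge and on the smallest inheritance probability. It requires a condition on $3$-cycles, which holds throughout every range of mutation probabilities for which reconstruction is always possible. Under a Kesten--Stigum condition we also remove the dependence on depth: an estimator based on exhaustive search then needs only $O(\log n)$ sites, which is optimal.
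\end{abstract}

\section{Introduction}

Hybridization and recombination produce lineages with two parents, and a history containing such \emph{reticulations} is described by a phylogenetic network. The best understood networks are those of \emph{level~1}, whose cycles are vertex-disjoint. Sequence data usually do not locate the root, so one aims at the \emph{semi-directed} network, in which only the edges entering a reticulation keep their direction. Definitions are given in Section~\ref{sec:prelim}.

Much is known about what infinitely long sequences reveal. Generic identifiability of level-1 networks under the Cavender--Farris--Neyman (CFN) model is studied in~\cite{pfaffian,equivariant}, and identifiability at all parameter values under the Jukes--Cantor and Kimura models in~\cite{brits}. These results do not say how many sites are needed.

For trees on $n$ taxa this question has a long history. Erd\H{o}s, Steel, Sz\'ekely and Warnow~\cite{essw} gave a bound that is exponential only in the depth, and hence polynomial in $n$ when the mutation probabilities are bounded. A method that achieves this without knowing the bounds is called \emph{absolute fast converging}~\cite{afc}. If the mutation probabilities $p$ satisfy the Kesten--Stigum condition $2(1-2p)^2>1$, then $O(\log n)$ sites suffice. Mossel~\cite{mossel} proved this for balanced trees, and Daskalakis, Mossel and Roch~\cite{dmr} for general trees with discretized edge lengths; see also~\cite{mhr,rochsly}.

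For networks, Roch and Wang~\cite{rochwang} treat circular split networks given by a distorted metric, and Warnow, Tabatabaee and Evans~\cite{snps} treat level-1 networks with homoplasy-free sites. The closest earlier work is that of Frohn, Holtgrefe, van Iersel, Jones and Kelk~\cite{source}. Their target, and ours, is the graph $\NN$ obtained from a binary semi-directed level-1 network $N$ by suppressing 2-cycles and 3-cycles and undirecting 4-cycles. Their Theorem~5.5 states that under the CFN model an $O(n^5\log n)$ algorithm returns $\NN$ with high probability from
\begin{equation}\label{eq:old}
k>\frac{c\log n}{\bigl(1-\theta_{\max}^{\gamma/s_{\max}}\bigr)^2\,\theta^{\,2(\depth(N)+lc(N))}}
\end{equation}
sites. Here $\theta$ and $\theta_{\max}$ are the smallest and largest values of $1-2p(e)$, $\gamma$ is the smallest inheritance probability, $s_{\max}$ is a further function of the parameters, and $lc(N)$ is the length of the longest cycle. The depth is always $O(\log n)$, but $lc(N)$ can equal $n$. To our knowledge, no polynomial bound covering all level-1 topologies was known for this model.

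In this article we prove two such bounds, summarized in Table~\ref{tab:rates}. First, we give an algorithm that runs in time $O(kn^2+n^4)$, knows none of the model parameters, and returns $\NN$ with probability at least $1-\delta$ once
\begin{equation}\label{eq:new}
k\ge\frac{c\log(n/\delta)}{\gamma^2f^2\,\theta^{\,4\depth(N)+28}}
\end{equation}
(Theorem~\ref{thm:poly}). Here $c$ is an absolute constant, and $f=1-\theta_{\max}^2$ can be used if $N$ has no 3-cycles. Cycle lengths play no role, so the method is absolute fast converging. Second, under a Kesten--Stigum condition for networks, $O(\log n)$ sites suffice whatever the depth and the cycle lengths (Theorem~\ref{thm:log}). The condition holds, for example, if all mutation probabilities are at most $0.065$. The second result concerns sequence length only, as its estimator searches over all networks.

\begin{table}[t]
\centering
\begin{tabular}{l|lll}
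\toprule
& \multicolumn{3}{c}{range of mutation probabilities}\\
$\depth(N)$ & $[p_0,p_1]$ & $[p_0,p_1]$, $p_1\le0.065$ & $\bigl[\frac1{\log n},\frac{\log\log n}{\log n}\bigr]$\\
\midrule
$O(1)$ & logarithmic & logarithmic & polylog\\
$O(\log\log n)$ & polylog & logarithmic & polylog\\
unrestricted & polynomial & logarithmic & polylog\\
\bottomrule
\end{tabular}
\caption{Sufficient sequence lengths for networks with cycles of \emph{any} length (Corollaries~\ref{cor:poly} and~\ref{cor:log}). Inheritance probabilities are bounded away from zero, and $0<p_0\le p_1<1/2$ are constants. If 3-cycles are allowed, then $[p_0,p_1]$ must satisfy~\eqref{eq:range}.}
\label{tab:rates}
\end{table}

In two respects \eqref{eq:new} asks for more than \eqref{eq:old}, and we show that both changes are forced on every method. The first is the coefficient~4 of the depth. Proposition~\ref{prop:lower} shows that no smaller constant works for all $\theta$, and also that the factor $\gamma^{-2}f^{-2}\log n$ is necessary. The second is that $f$ must take 3-cycles into account. Proposition~\ref{prop:range} shows that, for each range of mutation probabilities, either our theorem covers all networks in the range or $\NN$ is not identifiable there. Thus \eqref{eq:old} cannot hold in the full generality stated in~\cite{source}. The analysis there averages the \emph{distances} of the displayed trees, whereas independent inheritance of sites averages their \emph{correlations}. We work with correlations and do not rely on the results of~\cite{source}.

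The main tool is Proposition~\ref{prop:sep}: a bipartition of the taxa that is not induced by a cut-edge is exposed by four vertices of the network, with a margin that does not depend on any cycle length. Several ideas are borrowed. Rank-one blocks of a correlation matrix are used to recognize the splits of trees in~\cite{snj}, and our search for such blocks adapts the closure idea from Cunningham's split decomposition~\cite{cunningham}. Recursive estimation of ancestral sequences comes from~\cite{mossel,dmr}, with a second-moment argument in the style of~\cite{ekps}. Comparing two candidate histories through their common subtrees is an idea of~\cite{rochsly}.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:structure} proves the structural results. The polynomial-time method is described in Section~\ref{sec:method} and analyzed in Section~\ref{sec:performance}. Section~\ref{sec:log} proves the logarithmic bound, and Section~\ref{sec:discussion} discusses open problems. The two impossibility results are proved in the appendix.

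\section{Preliminaries}\label{sec:prelim}

\subsection{Phylogenetic networks}

A \emph{binary rooted network} on a set $\X$ of $n\ge3$ taxa is a directed acyclic multi-graph with four kinds of vertices: one root of out-degree two, leaves of in-degree one identified with $\X$, tree vertices (in-degree one, out-degree two), and \emph{reticulations} (in-degree two, out-degree one). Only the root may lie on all paths from the root to the leaves. Edges entering reticulations are \emph{reticulation edges}. Undirecting all other edges and suppressing the root gives a \emph{semi-directed network}. It is \emph{level-1} if its cycles are vertex-disjoint, and then each cycle contains exactly one reticulation. From now on, \emph{network} means binary semi-directed level-1 network. As explained in Section~\ref{sec:model}, we may assume that there are no 2-cycles.

A \emph{blob} is a cycle, or a non-leaf vertex that lies on no cycle. Contracting all cycles gives the \emph{tree of blobs} $T(N)$. Deleting a cut-edge leaves two components, which we call \emph{sides}. The endpoint of the cut-edge in a side is its \emph{top}. We identify a side with its set of leaves; sides with disjoint leaf sets are vertex-disjoint. The two sides of a cut-edge form a \emph{split}.

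The sides that remain when a blob is deleted are its \emph{ports}, and each port is \emph{attached} at a vertex of the blob. If $S$ is a side with $|S|\ge2$, its \emph{children} are the ports, other than $\X\setminus S$, of the blob containing its top. To know $\NN$ is to know $T(N)$, the circular order of the ports of each cycle of length at least four, and the port attached at the reticulation of each cycle of length at least five.

A \emph{root edge} is a cut-edge $e_0$ such that no side avoiding $e_0$ has a reticulation as its top. One always exists. If the former root lies on a cut-edge, take that edge. If it lies on a cycle, take the cut-edge at any vertex of that cycle other than its reticulation. We fix a root edge and call the sides not containing it \emph{clades}. Single leaves and children of clades are clades, and two clades are nested or disjoint. In a family of pairwise disjoint sides, at most one is not a clade.

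A \emph{switching} is a spanning tree obtained by deleting one of the two edges entering each reticulation. We define $\depth(N)$ as the maximum, over all switchings $T$, edges $e$ of $T$ and endpoints $v$ of $e$, of the distance from $v$ to the nearest leaf in its component of $T-e$. Distances count edges, and we do not suppress vertices of degree two. Suppressing them, as in the displayed trees of~\cite{source}, changes the depth by at most a constant factor.

\subsection{The CFN model and correlations}\label{sec:model}

Each edge has a mutation probability $p(e)\in(0,1/2)$, and $\theta(e)=1-2p(e)$. On reticulation edges we also allow $p(e)=0$. The two edges entering a reticulation have positive inheritance probabilities $\gamma(e)$ that sum to one.

A site is generated as follows. Each reticulation independently keeps one incoming edge according to these probabilities. Each edge $e$ of the resulting switching independently receives the sign $-1$ with probability $p(e)$, and $+1$ otherwise. One vertex receives a uniform state in $\{\pm1\}$, and states are multiplied by the signs along the edges. The state of $v$ is denoted by $\sigma_v$. An alignment consists of the leaf states at $k$ independent sites.

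Let $c_{uv}=\E[\sigma_u\sigma_v]$. This is the expected product of the $\theta(e)$ along the path from $u$ to $v$ in the random switching. Hence $c_{uv}\in(0,1]$, and $c_{uv}=c_{uw}c_{wv}$ if $w$ lies on every path from $u$ to $v$. \emph{In a subscript, a side stands for its top.}

Let $S_1,\dots,S_j$ be pairwise disjoint sides. The relative states $(\sigma_{S_i}\sigma_v)_{v\in S_i}$ depend only on the random choices made inside $S_i$. These $j$ families are therefore independent of each other, and of the states of the tops and of all vertices outside $S_1,\dots,S_j$. In particular, for $x_i\in S_i$,
\begin{equation}\label{eq:factor}
\E[\sigma_{x_1}\cdots\sigma_{x_j}]=c_{S_1x_1}\cdots c_{S_jx_j}\;\E[\sigma_{S_1}\cdots\sigma_{S_j}].
\end{equation}
All these moments are nonnegative.

A 2-cycle with edges $e_1,e_2$ acts as a single edge with correlation $\gamma(e_1)\theta(e_1)+\gamma(e_2)\theta(e_2)$. Making this replacement, and multiplying correlations across vertices of degree two, changes neither the leaf distribution nor $\NN$. All parameters below, including the depth, refer to the network after this reduction.

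\begin{definition}[Parameters]\label{def:param}
Let $\theta=\min_e\theta(e)$ and $\gamma=\min_e\gamma(e)$, with $\gamma=1/2$ for a tree. Let $f$ be the largest number such that
\begin{enumerate}
\item[(i)] $\theta(e)^2\le1-f$ for every undirected edge $e$;
\item[(ii)] $\theta(e)^2c_{ru}c_{rv}\le(1-f)c_{uv}$ for every 3-cycle $r,u,v$, where $r$ is the reticulation and $e$ is the cut-edge at $r$.
\end{enumerate}
For a side $S$, let $\rho(S)$ be the maximum of $c_{Sx}$ over the leaves $x\in S$, and let $\rho=\min_S\rho(S)$.
\end{definition}

Except in Proposition~\ref{prop:range}, we assume $f>0$. This is automatic if there are no 3-cycles. Our arguments remain valid if $\theta$, $f$ and $\gamma$ are replaced by positive lower bounds. Throughout,
\[
\tau=\theta^3/2\qquad\text{and}\qquad\Delta=\gamma f\theta^8/8.
\]

\begin{lemma}[Hoeffding~\cite{hoeffding}]\label{lem:hoeffding}
Let $\Sigma$ be a sum of at most $k$ terms in $[-1,1]$ that are independent, or are drawn without replacement from a finite list. Then $\mathbb P[|\Sigma-\E\Sigma|>tk]\le2e^{-kt^2/2}$ for all $t>0$.
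\end{lemma}

\section{Correlations, cycles and splits}\label{sec:structure}

In this section we show that the features of $\NN$ are visible in the correlations between tops with margin $\Delta$.

\subsection{Correlations on a cycle}

We write a cycle as $r,v_1,\dots,v_m$, where $r$ is the reticulation and $m\ge2$, and we abbreviate $v_i$ to $i$ in subscripts. Every switching contains the path $v_1\cdots v_m$. Hence $c_{ij}$ is a product along this path, $1-c_{ij}^2\ge f$ for $i\ne j$, and
\[
c_{ri}=\alpha_i+\beta_i,\qquad\text{where}\quad\alpha_i=\gamma(v_1r)\theta(v_1r)c_{1i},\quad\beta_i=\gamma(v_mr)\theta(v_mr)c_{im}.
\]
Note that $\alpha_1,\beta_m\ge\gamma\theta$, that $\alpha_i,\beta_i\le1-\gamma$, and that $\alpha_i+\beta_j\le1$. For $i<j<l$ (and $h<i$ in the first line), substitution gives
\begin{align}
c_{hi}c_{jl}-c_{hj}c_{il}&=c_{hi}c_{jl}(1-c_{ij}^2),& c_{hl}c_{ij}-c_{hj}c_{il}&=0,\label{eq:path}\\
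c_{ri}c_{jl}-c_{rj}c_{il}&=\alpha_ic_{jl}(1-c_{ij}^2),& c_{rl}c_{ij}-c_{rj}c_{il}&=\beta_lc_{ij}(1-c_{jl}^2).\label{eq:ret}
\end{align}
Replacing the four vertices by the tops of their ports multiplies all products by the same factor, which is at least $\theta^4$.

\begin{lemma}\label{lem:near}
Let $u$ be a vertex of a cycle.
\begin{enumerate}
\item[(a)] Two other vertices of the cycle lie within distance two of $u$ and have correlation at least $\theta^2/2$ with $u$.
\item[(b)] If $u\ne r$, then $c_{au}c_{bu}\le c_{ab}$ for all vertices $a,b$ of the cycle.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $m=2$, all correlations on the cycle are at least $\theta^2$. If $m\ge3$ and $u\ne r$, take two vertices closest to $u$ on the path $v_1\cdots v_m$. If $u=r$, assume by symmetry that $\gamma(v_1r)\ge1/2$ and take $v_1,v_2$.

(b) This is clear if $a,b\ne r$ or $a=b$. If $a=r\ne b$, take the same nonnegative combination of the inequalities for $a=v_1$ and $a=v_m$ as in the formula for $c_{ri}$.
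\end{proof}

A child $A$ of a side $S$ is \emph{near} if it is attached within distance two of the top of $S$ and $c_{SA}\ge\tau$. By Lemma~\ref{lem:near}(a), every side with at least two leaves has two near children. At least one of the two is a clade.

\begin{lemma}\label{lem:depth}
We have $\rho\ge\tau\theta^{\depth(N)}$ and $\depth(N)\le3\log_2n+2$.
\end{lemma}
\begin{proof}
On each cycle, two paths lead from the vertex closest to the root edge to the reticulation. Let $T$ be a switching that always keeps a longer one. The path from the top of a clade $S$ to a leaf $x\in S$ is at least as long in $T$ as in any other switching. Taking $x$ nearest to the top in $T$ gives $\rho(S)\ge\theta^{\depth(N)}$. Every other side has a near child that is a clade, which proves the first claim.

In a switching, the vertices of degree two are the ends of the paths left over from the cycles, and each has a neighbor of degree three. Walk from $v$ away from $e$, always choosing the branch with fewer leaves. The first vertex of degree one or three is reached within two steps, and each further one within three more. At most $\log_2n$ choices are made.
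\end{proof}

\begin{definition}[Excess]
For pairwise disjoint sides $A,B,C,D$, the \emph{excess} of $AB|CD$ is
\[
g(AB|CD)=c_{AB}c_{CD}-\min\{c_{AC}c_{BD},\,c_{AD}c_{BC}\}.
\]
\end{definition}

By \eqref{eq:ret}, some quartets displayed by a long cycle have exponentially small excess. We will only need the quartets in part~(b) of the next lemma.

\begin{lemma}\label{lem:cycle}
Let $A,B,C,D$ be distinct ports of a cycle, attached at $a,b,c,d$.
\begin{enumerate}
\item[(a)] If $\{a,b\}$ and $\{c,d\}$ interleave on the cycle, or if $\{a,b\}=\{v_1,v_m\}$, then $g(AB|CD)\le0$.
\item[(b)] Suppose that the cycle contains disjoint paths from $a$ to $b$ and from $c$ to $d$, with at most three edges in total, and that $r$ is an interior vertex of neither. Then $g(AB|CD)\ge\Delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By \eqref{eq:path} and \eqref{eq:ret}, the interleaving pairs have the smallest product. If $\{a,b\}=\{v_1,v_m\}$ and the pairs do not interleave, then $r\notin\{c,d\}$ and the second identity in \eqref{eq:path} applies.

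(b) If neither path contains $r$, then \eqref{eq:path} gives $g\ge\theta^4\cdot\theta^3f$. Otherwise, by symmetry, the paths are $rv_1\cdots v_i$ and $v_j\cdots v_l$ with $i<j<l$, and \eqref{eq:ret} gives $g\ge\theta^4\cdot\gamma\theta^3f$.
\end{proof}

\subsection{Separating splits from other bipartitions}

Lemma~\ref{lem:near}(b) can fail at the reticulation, and as a result a quartet induced by a cut-edge can have zero or negative excess. The next lemma shows that a better quartet is always available. When ports are colored, a cycle vertex receives the color of the port attached at it.

\begin{lemma}\label{lem:two}
Let $S$ and $S'$ be disjoint sides, where $S'$ is a clade. Color their children red and blue so that each of the two has children of both colors. Then there are red children $A,A'$ and blue children $B,B'$ of $S,S'$, respectively, such that
\[
g(AB|A'B')=c_{AB}c_{A'B'}-c_{AB'}c_{A'B}
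\]
has absolute value at least $\Delta$. Moreover, $g(AB|A'B')\ge\Delta$ can be achieved, except possibly when the top of $S$ is the reticulation of a cycle with $m\ge3$ on which no three vertices $v_{i-1},v_i,v_{i+1}$ alternate in color.
\end{lemma}
\begin{proof}
Let $u,u'$ be the tops of $S,S'$, and let $e$ be the cut-edge of $S$. If a red and a blue child of $S$ are attached at $a$ and $b$, call the pair $a,b$ \emph{good} if
\[
c_{ab}\ge\max\{\theta^2/2,\;c_{au}c_{bu}\}.
\]
A good pair exists whenever $u$ is not a reticulation. If $u$ lies on no cycle, then $a=b=u$ works. Otherwise, by Lemma~\ref{lem:near}(b), we only need $c_{ab}\ge\theta^2/2$. If both colors occur among the vertices $v_i\ne u$, two of these with different colors are within distance two along the path. If not, then $r$ has the missing color, and Lemma~\ref{lem:near}(a) provides a partner for $r$ other than $u$.

Since $S'$ is a clade, we may fix a good pair $a',b'$ for it. Let $\Theta\ge\theta^4$ be the product of the correlations on the cut-edges of $A,B,A',B'$. Factoring at $u$ and $u'$ shows that $c_{AA'}c_{BB'}=c_{AB'}c_{A'B}$ and
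\[
g(AB|A'B')=\Theta\,c_{a'b'}\,D(a,b),\qquad D(a,b)=c_{ab}-z\,c_{au}c_{bu},
\]
where $z=c_{uu'}^2c_{a'u'}c_{b'u'}/c_{a'b'}\le\theta(e)^2\le1-f$. It therefore suffices to find $a,b$ with $|D(a,b)|\ge\gamma f\theta^2/4$. A good pair has $D(a,b)\ge f\theta^2/2$, so we may assume that $u=r$ is a reticulation. If $m=2$, then $D(v_1,v_2)\ge f\theta$ by Definition~\ref{def:param}(ii).

Let $m\ge3$. Choose $v_{i-1},v_i,v_{i+1}$ carrying both colors, alternating if possible, and put $x=c_{i-1,i}$ and $y=c_{i,i+1}$.

\textbf{Case 1:} \emph{the colors alternate.} We have $c_{ri}=\alpha_{i-1}x+\beta_{i+1}y\le\max\{x,y\}$. Hence $v_i$ forms a good pair with $v_{i-1}$ or with $v_{i+1}$.

\textbf{Case 2:} \emph{the colors do not alternate.} By symmetry, $v_{i-1}$ and $v_i$ have one color and $v_{i+1}$ has the other. If $\alpha_i\le\gamma y$, then $c_{ri}=\alpha_i+\beta_{i+1}y\le y$, so $v_i,v_{i+1}$ is a good pair. If $zc_{r,i+1}\le y/2$, then $D(v_i,v_{i+1})\ge y/2$. Otherwise $\alpha_{i-1}\ge\alpha_i>\gamma y$ and $zc_{r,i+1}>y/2$, so
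\[
xD(v_i,v_{i+1})-D(v_{i-1},v_{i+1})=z\,c_{r,i+1}\,\alpha_{i-1}(1-x^2)\ge\gamma f\theta^2/2 .
\]
One of the two values of $D$ thus has absolute value at least $\gamma f\theta^2/4$. Only in this last step can the chosen value be negative.
\end{proof}

If a 4-cycle has ports $P_1,P_2,P_3,P_4$ in circular order, we call $P_1\cup P_3\,|\,P_2\cup P_4$ its \emph{diagonal}. The correlations across a diagonal can form a matrix of rank one, as they do across a split, so diagonals need separate treatment.

\begin{proposition}\label{prop:sep}
Let $A|B$ be a bipartition of $\X$ into nonempty sets that is not a split. Then there are pairwise disjoint sides $A_1,A_2\subseteq A$ and $B_1,B_2\subseteq B$ such that
\begin{enumerate}
\item[(a)] $|c_{A_1B_1}c_{A_2B_2}-c_{A_1B_2}c_{A_2B_1}|\ge\Delta$ if $A|B$ is not a diagonal;
\item[(b)] $\Cov(\sigma_{A_1}\sigma_{A_2},\sigma_{B_1}\sigma_{B_2})\ge\Delta$ if $A|B$ is a diagonal.
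\end{enumerate}
In both cases, $\max\{c_{A_1B_j},c_{A_2B_j}\}\ge\Delta$ for $j=1,2$.
\end{proposition}
\begin{proof}
(a) Color $A$ red and $B$ blue, and call a side \emph{mixed} if it has leaves of both colors. Suppose that two mixed sides are disjoint. Take a minimal mixed side within each. Their children are monochromatic and one of the two is a clade, so Lemma~\ref{lem:two} applies.

Otherwise, since $A|B$ is not a split, every cut-edge has exactly one mixed side. Direct each edge of $T(N)$ towards its mixed side. A sink is a blob whose ports are all monochromatic. It has at least two ports of each color, again because $A|B$ is not a split. So it is a cycle, and we may assume that $r$ is blue.

If the path $v_1\cdots v_m$ has two disjoint edges that each join different colors, then \eqref{eq:path} gives the bound $\theta^6f$ for the four ports at their ends. If not, the path has two color runs, or three with a middle run of length one. Such a middle run is blue, since at least two vertices are red. As $A|B$ is not a diagonal, the first or last run is red and has length $s\ge2$. Say that $v_1,\dots,v_s$ are red and $v_{s+1}$ is blue. Then \eqref{eq:ret} with $(i,j,l)=(1,s,s+1)$ gives the bound $\gamma\theta^6f$.

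(b) Take the four ports of the 4-cycle. We have $\E[\sigma_r\sigma_1\sigma_2\sigma_3]=\alpha_1c_{23}+\beta_3c_{12}$ and $\alpha_1+\beta_3\ge\theta$, so
\[
\Cov(\sigma_1\sigma_3,\sigma_r\sigma_2)=\alpha_1c_{23}(1-c_{12}^2)+\beta_3c_{12}(1-c_{23}^2)\ge\theta^2f .
\]
Passing to the tops of the ports multiplies this by at least $\theta^4$.

The last assertion holds in (a) because one of the two products is at least $\Delta$. It holds in (b) because adjacent ports of a cycle have correlation at least $\gamma\theta^3$.
\end{proof}

\section{The Rank-One Split Method}\label{sec:method}

We now describe the Rank-One Split (\textsc{ROS}) method. Its input is an alignment and an error probability $\delta\in(0,1)$. Let $h^{xy}$ be the fraction of sites at which taxa $x$ and $y$ differ, and put
\[
\hc_{xy}=|1-2h^{xy}|,\qquad\eps=\sqrt{2\log(n^2/\delta)/k}.
\]

The first ingredient finds the bipartitions across which $\hc$ is nearly of rank one. For distinct taxa $a,b$ with $\hc_{ab}>0$, let $H_{ab}$ be the following digraph on $\X$. It has arcs $x\to a$ and $b\to x$ for all $x$. For distinct $x,y\notin\{a,b\}$, it has the arc $x\to y$ if
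\[
\Bigl|\hc_{xy}-\frac{\hc_{xb}\,\hc_{ay}}{\hc_{ab}}\Bigr|>6\eps .
\]
The left-hand side vanishes when $x=a$ or $y=b$. A nonempty proper subset of $\X$ is \emph{closed} if no arc leaves it. A closed set contains $a$ and not $b$.

The second ingredient is a one-sided test for positive excess. We state it for general \emph{observers}. In this section and the next, the observers of a set of taxa are its elements.

\begin{definition}[Certified quartet]
For pairwise disjoint sets $A,B,C,D$ of taxa, $AB|CD$ is \emph{certified} if they have observers $a,b,c,d$, respectively, with
\[
(\hc_{ab}-\eps)_+(\hc_{cd}-\eps)_+>\min\{(\hc_{ac}+\eps)(\hc_{bd}+\eps),\,(\hc_{ad}+\eps)(\hc_{bc}+\eps)\}.
\]
\end{definition}

\begin{algo}[Cycle resolution]\label{alg:cycle}
The input is the set of ports of a vertex of degree $d\ge4$ in a tree.
\begin{enumerate}
\item For each pair of ports $A,B$, let $G_{AB}$ be the graph on the other ports in which $CD$ is an edge if $AB|CD$ is certified.
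\item Make $A$ and $B$ neighbors on the cycle if $G_{AB}$ is connected.
\item If $d\ge5$, place the reticulation at the port whose two neighbors $A,B$ are such that $G_{AB}$ has no edges.
\end{enumerate}
\end{algo}

\begin{algo}[\textsc{ROS} method]\label{alg:ros}\leavevmode
\begin{enumerate}
\item For each digraph $H_{ab}$, order its strongly connected components topologically. Record $A\,|\,\X\setminus A$ for the union $A$ of each nonempty proper final segment of this order. Let $\hat T$ be the tree whose splits are the recorded bipartitions.
\item The \emph{branches} at an end of an internal edge of $\hat T$ are the leaf sets behind the other edges at that end. Mark the edge if $AB|CD$ is certified for two branches $A,B$ at one end and two branches $C,D$ at the other. Then contract all unmarked internal edges.
\item Apply Algorithm~\ref{alg:cycle} to every vertex of degree at least four, and return the result.
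\end{enumerate}
If a step does not determine a unique object of the required kind, return \textsc{Fail}.
\end{algo}

\begin{proposition}
The \textsc{ROS} method can be implemented with $O(kn^2+n^4)$ arithmetic operations.
\end{proposition}
\begin{proof}
Computing $\hc$ takes $O(kn^2)$ operations. Each of the $O(n^2)$ digraphs is built and processed in $O(n^2)$ operations, and duplicates are removed with a trie. More than $2n$ distinct bipartitions cannot be the splits of a tree; with fewer, compatibility is tested in $O(n^3)$ operations. A set of four taxa is relevant to at most one edge in Step~2 and to at most one vertex in Step~3. Finally, the graphs $G_{AB}$ at a vertex of degree $d$ have total size $O(d^4)$.
\end{proof}

\section{Performance of the ROS method under the CFN model}\label{sec:performance}

We first show that the ingredients of the method are correct when the estimates are accurate.

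\begin{lemma}\label{lem:splits}
Suppose that $|\hc_{xy}-c_{xy}|\le\eps\le\Delta\rho^2/50$ for all taxa $x\ne y$. Then Step~1 records every split of $N$, and everything it records is a split or a diagonal.
\end{lemma}
\begin{proof}
Let $A$ be closed in $H_{ab}$ and let $B=\X\setminus A$. Entry by entry, $(c_{xy})_{x\in A,y\in B}$ is within $7\eps$ of the matrix $(\hc_{xb}\hc_{ay}/\hc_{ab})$, which has rank one. Suppose that $A|B$ is neither a split nor a diagonal. In each of the four sides from Proposition~\ref{prop:sep}(a), choose a leaf whose correlation with the top is at least $\rho$. Divide the corresponding rows and columns by these correlations. By \eqref{eq:factor}, the $2\times2$ matrix $(c_{A_iB_j})$ is within $t=7\eps/\rho^2\le1$ of a singular matrix. Its determinant is then at most $6t<\Delta$ in absolute value, a contradiction. Final segments are closed, so the second claim follows.

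The splits and diagonals of $N$ are the splits of a single tree, obtained from $T(N)$ by expanding each vertex of degree four into an edge. The closed sets of $H_{ab}$ all contain $a$ and avoid $b$, so they form a chain. Hence the strongly connected components are totally ordered by reachability, and every closed set is recorded.

Now let $A|B$ be a split, and choose $(a,b)\in A\times B$ maximizing $\hc_{ab}$. Then $\hc_{ab}\ge\theta\rho^2-\eps\ge\eps$. For $x\in A$ and $y\in B$ we have $c_{xy}c_{ab}=c_{xb}c_{ay}$. Replacing $c$ by $\hc$ changes each of these products by at most $2\eps\hc_{ab}+\eps^2\le3\eps\hc_{ab}$. So $A$ is closed in $H_{ab}$.
\end{proof}

\begin{lemma}\label{lem:cert}
Consider a family of pairwise disjoint sides whose observers $x$ have weights $w_x\ge0$ such that $|\hc_{xy}-w_xw_yc_{AB}|\le\eps$ whenever $x$ and $y$ observe distinct sides $A$ and $B$. Suppose that every side in the family has an observer of weight at least $w$, where $10\eps<\Delta w^2$.
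\begin{enumerate}
\item[(a)] A quartet of these sides is certified if its excess is at least $\Delta$, and is not certified if its excess is at most zero.
\item[(b)] If the sides are the ports of a cycle of length at least four, then Algorithm~\ref{alg:cycle} returns this cycle as it appears in $\NN$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Fix four observers and let $W$ be the product of their weights. The left-hand side of the test is at most $Wc_{AB}c_{CD}$, and the right-hand side is at least $W\min\{c_{AC}c_{BD},c_{AD}c_{BC}\}$. So a certified quartet has positive excess. Conversely, choose weights at least $w$ and let $t=2\eps/w^2<\Delta/5$. The left-hand side is then at least $W(c_{AB}c_{CD}-2t)$, and the right-hand side is at most $W(\min\{c_{AC}c_{BD},c_{AD}c_{BC}\}+3t)$.

(b) We combine (a) with Lemma~\ref{lem:cycle}. If $A$ and $B$ are neighbors, any two consecutive ports among the others are adjacent in $G_{AB}$, so $G_{AB}$ is connected. If they are not neighbors, no edge of $G_{AB}$ joins the two arcs between them. Hence the circular order is correct.

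Let the cycle have length at least five, and let $A,B$ be the neighbors of a port $P$. If $P$ is attached at $r$, then $G_{AB}$ has no edges by Lemma~\ref{lem:cycle}(a). Otherwise, choose two consecutive ports $C,D\notin\{A,P,B\}$. By Lemma~\ref{lem:cycle}(b), $CD$ is an edge of $G_{AB}$.
\end{proof}

We can now prove the first main result.

\begin{theorem}\label{thm:poly}
Let $k$ sites be generated under the CFN model on a binary level-1 network $N$ with $f>0$. The \textsc{ROS} method returns $\NN$ with probability at least $1-\delta$ whenever
\[
k\ge\frac{320000\,\log(n^2/\delta)}{\gamma^2f^2\,\theta^{16}\rho^4}.
\]
In particular, \eqref{eq:new} is sufficient for an absolute constant $c$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:hoeffding} and a union bound, with probability at least $1-\delta$ we have $|\hc_{xy}-c_{xy}|\le\eps$ for all $x\ne y$. The bound on $k$ says that $\eps\le\Delta\rho^2/50$. So Lemma~\ref{lem:splits} applies. By \eqref{eq:factor}, Lemma~\ref{lem:cert} applies as well, with $w_x=c_{Ax}$ for $x\in A$ and $w=\rho$.

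Thus $\hat T$ is $T(N)$ with some vertices of degree four expanded into edges that represent diagonals. The branches at the two ends of such an edge are interleaving pairs of ports, so the edge is not marked.

Consider an internal edge of $\hat T$ that represents a split $S|S'$, where $S'$ is a clade. In each of $S$ and $S'$, color one child red and the others blue, as follows. If the top lies on a 4-cycle, the red child is the one attached opposite to it. If the top is the reticulation of a longer cycle, the red child is the one attached at $v_2$. Otherwise the choice is arbitrary. The red child is then a branch at its end of the edge, whether or not a diagonal was recorded there, and the blue children lie in other branches. The exceptional case of Lemma~\ref{lem:two} does not occur, so four children in four distinct branches form a quartet of excess at least $\Delta$. Hence the edge is marked.

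Step~2 therefore produces $T(N)$, and Step~3 produces $\NN$ by Lemma~\ref{lem:cert}(b). The last assertion follows from Lemma~\ref{lem:depth}.
\end{proof}

The next two propositions show that the hypothesis and the form of this bound are forced. They are proved in Appendices~\ref{app:range} and~\ref{app:lower}.

\begin{proposition}\label{prop:range}
Let $0<p_0\le p_1<1/2$, and consider networks with all mutation probabilities in $[p_0,p_1]$. If
\begin{equation}\label{eq:range}
\mu:=(1-2p_0)^4\Bigl(1+\frac{p_1^2}{1-2p_1}\Bigr)<1,
\end{equation}
then all of them have $f\ge1-\max\{\mu,(1-2p_0)^2\}>0$. Otherwise, for every $n\ge4$, two of them have the same leaf distribution but different graphs $\NN$.
\end{proposition}

\begin{proposition}\label{prop:lower}
Let $\theta,f,\gamma\in(0,1/2]$, and let $d\ge1$ and $q\ge16$ be integers. There are $q$ networks on the same $n=q(2^{d+2}-1)+2$ taxa, with these parameters, depth at most $d+3$ and only 4-cycles, such that any method returning $\NN$ with probability at least $1/2$ for each of them needs
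\[
k\ge\frac{\log q}{8\gamma^2f^2\,(9\theta^4)^{d}}.
\]
\end{proposition}

For fixed $\theta$, $d$ and $\delta$, this matches \eqref{eq:new} up to a constant factor. For every $a<4$ we have $9\theta^4<\theta^a$ when $\theta$ is small. Letting $d$ grow, we see that the coefficient 4 in \eqref{eq:new} cannot be replaced by $a$.

\begin{corollary}\label{cor:poly}
Let the inheritance probabilities be bounded away from zero, and let the cycle lengths be arbitrary. The \textsc{ROS} method with $\delta=1/n$ returns $\NN$ with probability $1-o(1)$ from
\begin{enumerate}
\item[(a)] $2^{O(\depth(N))}\log n=n^{O(1)}$ sites, if the mutation probabilities lie in a fixed range $[p_0,p_1]\subset(0,1/2)$ and either $N$ has no 3-cycles or \eqref{eq:range} holds;
\item[(b)] $(\log n)^{O(1)}$ sites, if the mutation probabilities lie in $[1/\log n,\log\log n/\log n]$.
\end{enumerate}
\end{corollary}
\begin{proof}
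In (a), $\theta$ and $f$ are bounded below by positive constants, and $\depth(N)=O(\log n)$ by Lemma~\ref{lem:depth}. In (b) we have $p_1^2=o(p_0)$, so $f=\Omega(1/\log n)$ by Proposition~\ref{prop:range}. Moreover $\theta^{-\depth(N)}\le e^{O(\log\log n)}$.
\end{proof}

\section{Logarithmic sequence length at any depth}\label{sec:log}

The factor $\rho^{-4}$ in Theorem~\ref{thm:poly} arises because each top is observed through a single leaf. In this section we replace that leaf by an estimate of the ancestral sequence.

\begin{definition}[Kesten--Stigum class]
Fix $\theta,f,\gamma>0$ and $\kappa\in(0,1]$. The class $\mathcal K$ consists of the networks, with numerical parameters and a root edge, for which $\theta,f,\gamma$ are lower bounds on the quantities in Definition~\ref{def:param} and
\begin{equation}\label{eq:ks}
\sum_{A\text{ child of }S}c_{SA}^2\ge1+\kappa\qquad\text{for every clade $S$ with }|S|\ge2.
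\end{equation}
\end{definition}

For a tree with equal mutation probabilities, \eqref{eq:ks} reads $2(1-2p)^2\ge1+\kappa$. We fix constants that depend only on $f$ and $\kappa$. Choose an integer $d_0\ge1$ with $2(1-f)^{d_0}/f\le\kappa/2$, and put $b=2d_0+1$ and $\lambda=\kappa/(9b)$. Choose an integer $\ell\ge2$ with $(1+\kappa/2)^\ell\ge\lambda^{-2}$, and put $J=b^\ell$.

\subsection{Estimating ancestral sequences}

We use $\sigma_v$ also for the vector of the states of $v$ at the $k$ sites; inside an expectation it refers to one site. Vectors are multiplied entrywise, and $\av z$ is the mean of the entries of $z$.

\begin{definition}[Probe]
Given a tree of blobs and an alignment, the \emph{probes} of a side $S$ are vectors in $\{\pm1\}^k$, defined recursively. The only probe of a leaf is its sequence. For $|S|\ge2$ we proceed in two steps.
\begin{enumerate}
\item For each child $A$ of $S$, \emph{select} the probe $z_A$ of $A$ that maximizes $\max_{z'}|\av{z_Az'}|$, where $z'$ ranges over the probes of the other children. Together with the earlier steps of the recursion, this selects a probe for every side $A\subsetneq S$.
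\item The probes of $S$ are the vectors $F(z_{A_1},\dots,z_{A_j})$, evaluated entrywise. Here $1\le j\le J$, the sides $A_1,\dots,A_j\subsetneq S$ are pairwise disjoint, and $F:\{\pm1\}^j\to\{\pm1\}$ is any odd function.
\end{enumerate}
Probes are indexed by $(A_1,\dots,A_j,F)$, and ties are broken by a fixed order on indices. If $S$ is a side of the true network, the \emph{quality} of a probe $z$ of $S$ is $q(z)=\av{z\sigma_S}$.
\end{definition}

The probes of $S$ depend only on the sides contained in $S$ and on the sequences of its taxa. This is what allows us to use the same sites at every level of the recursion.

\begin{lemma}\label{lem:conc}
For every $\eps>0$ there is $C=C(J,\eps)$ such that, if $k\ge C\log(n/\delta)$, the following holds with probability at least $1-\delta$. For all pairwise disjoint sides $S_1,\dots,S_j$ of $N$ with $j\le J$, and all probes $z_i$ of $S_i$,
\begin{equation}\label{eq:conc}
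\bigl|\av{\omega z_1\cdots z_j}-q(z_1)\cdots q(z_j)\,\E[\omega\sigma_{S_1}\cdots\sigma_{S_j}]\bigr|\le\eps,
\end{equation}
where $\omega$ is either $1$ or $\sigma_u$ for a vertex $u$ outside $S_1,\dots,S_j$.
\end{lemma}
\begin{proof}
Fix the sides, the indices of the probes, and $\omega$. There are at most $n^{C'}$ such choices, where $C'$ depends only on $J$.

By induction, changing the signs of all taxa of $S_i$ at one site leaves all selections unchanged and changes the sign of each probe at that site. Similarly, permuting the sites permutes the entries of each probe. Hence $y_i=z_i\sigma_{S_i}$ is a function of the relative states in $S_i$, and its entries are exchangeable. By Section~\ref{sec:model}, the vectors $y_1,\dots,y_j$ and $\zeta=\omega\sigma_{S_1}\cdots\sigma_{S_j}$ are independent. Their product is $\omega z_1\cdots z_j$, and $\av{y_i}=q(z_i)$.

Let $y$ and $\xi$ be independent vectors in $\{\pm1\}^k$, with $y$ exchangeable. Condition on $\xi$ and $\av y$, and let $I=\{s:\xi_s=1\}$. Then
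\[
k\bigl(\av{y\xi}-\av y\av\xi\bigr)=2\Bigl(\sum_{s\in I}y_s-|I|\av y\Bigr),
\]
and the sum is a sample without replacement. By Lemma~\ref{lem:hoeffding}, $|\av{y\xi}-\av y\av\xi|\le t$ except with probability $2e^{-kt^2/8}$.

Take $t=\eps/(J+1)$. Apply this estimate with $y=y_i$ and $\xi=y_{i+1}\cdots y_j\zeta$ for $i=1,\dots,j$, and apply Lemma~\ref{lem:hoeffding} to $\av\zeta$. This gives \eqref{eq:conc} except with probability $2(J+1)e^{-kt^2/8}$. A union bound completes the proof.
\end{proof}

\begin{lemma}\label{lem:quality}
Let $N\in\mathcal K$, and suppose that all inequalities \eqref{eq:conc} hold with $\eps\le\min\{2^{-J}\lambda,\lambda^2\theta^4/2\}$. Then every clade has a probe $z$ with $|q(z)|\ge2\lambda$.
\end{lemma}
\begin{proof}
We show by induction that every clade $S$ has such a probe, and that all probes selected within $S$ satisfy $|q|\ge\lambda$. The sequence of a leaf has quality one, so let $|S|\ge2$.

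\emph{Selection.} Let $A$ be a child of $S$. Let $W$ be the maximum of $|q(z')|c_{AB}$ over the other children $B$ and their probes $z'$. By Lemma~\ref{lem:near}(a), some other child has $c_{AB}\ge\theta^4/2$, so $W\ge\lambda\theta^4$. By \eqref{eq:conc}, the score $\max_{z'}|\av{zz'}|$ of a probe $z$ of $A$ is within $\eps$ of $|q(z)|W$. Hence $|q(z_A)|\ge2\lambda-2\eps/W\ge\lambda$.

\emph{Amplification.} For each clade $A$ with $|A|\ge2$, \emph{retain} at most $b$ children as follows. If its top is $v_i$ on a cycle, retain the children attached at $r$ and at the $v_j$ with $|j-i|\le d_0$. Otherwise retain both children. The discarded children contribute at most $2\sum_{d>d_0}(1-f)^d\le\kappa/2$ to \eqref{eq:ks}. So the sum $Q_A$ of $c_{AB}^2$ over the retained children $B$ is at least $1+\kappa/2$.

Descend from $S$ through retained children for $\ell$ generations, stopping early at leaves. This ends in pairwise disjoint clades $A_1,\dots,A_j\subsetneq S$ with $j\le J$. Regard the numbers $q_i=q(z_{A_i})$ as constants. In an auxiliary experiment, generate one new site and let $Z_i=\xi_i\sigma_{A_i}$, where the $\xi_i$ are independent signs with means $q_i$. Define
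\[
L_{A_i}=Z_i/q_i,\qquad L_A=\sum_{B\text{ retained child of }A}a_BL_B\quad\text{with }a_B=c_{AB}/Q_A,
\]
where the second formula applies to the other clades of the descent. By induction $\E[\sigma_AL_A]=1$. The variables $\sigma_BL_B-1$ are centered, and they are independent of each other and of the states of the tops of the children of $A$. Hence, by the Cauchy--Schwarz inequality and $\sum_Ba_B^2=1/Q_A$,
\[
\E L_A^2=\E\Bigl(\sum_Ba_B\sigma_B\Bigr)^2+\sum_Ba_B^2(\E L_B^2-1)\le\frac{b+\max_B\E L_B^2}{1+\kappa/2}.
\]
This recursion has fixed point $2b/\kappa$. It starts from values at most $\lambda^{-2}$ in generation $\ell$, and from the value $1\le2b/\kappa$ at leaves. Therefore
\[
\E L_S^2\le2b/\kappa+(1+\kappa/2)^{-\ell}\lambda^{-2}\le3b/\kappa=1/(3\lambda).
\]

Let $U=\E[\sigma_S\mid Z_1,\dots,Z_j]$, an odd function of the $Z_i$. Since $\E[UL_S]=1$, we obtain $\E|U|\ge\E U^2\ge3\lambda$. Choose an odd function $F$ with values $\pm1$ that agrees with the sign of $U$ where $U\ne0$. Then $\E[\sigma_SF(Z_1,\dots,Z_j)]\ge3\lambda$.

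Finally, expand $F$ into at most $2^J$ monomials with coefficients in $[-1,1]$, and apply \eqref{eq:conc} with $\omega=\sigma_S$ to each. This shows that the probe $F(z_{A_1},\dots,z_{A_j})$ has quality at least $3\lambda-2^J\eps\ge2\lambda$.
\end{proof}

\subsection{Comparing two networks}

A clade is \emph{pendant} if it has at least two leaves and all its children are leaves. Pendant clades are pairwise disjoint. Constant accuracy does not suffice to recognize a given pendant clade, because a side with no nearby leaves may be attached between its members. The next lemma counts such sides and shows that they cannot affect all pendant clades at once.

\begin{lemma}\label{lem:compare}
For all $\theta,f,\gamma>0$ there is $\eta=\eta(\theta,f,\gamma)>0$ with the following property. Let $M$ and $M'$ be networks with root edges on the same taxa, whose parameters are bounded below by $\theta,f,\gamma$. Suppose that their moments $\E[\sigma_{x_1}\cdots\sigma_{x_j}]$ differ by at most $\eta$ for all distinct taxa $x_1,\dots,x_j$ with $j\in\{2,4\}$. Then $T(M)=T(M')$, or some set is a pendant clade of both networks.
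\end{lemma}
\begin{proof}
Put $s=\gamma\theta^3/2$. No two reticulation edges of a switching are adjacent, so vertices at distance $d$ have squared correlation at most $(1-f)^{\lfloor d/2\rfloor}$. Since degrees are at most three, there is $K=K(\theta,f,\gamma)\ge1$ such that each vertex has correlation at least $\Delta s$ with at most $K$ leaves. Choose an integer $R$ with $2^{3-R}K\le1/4$, and put
\[
t=\min\{s,\tau^{R+1}\},\qquad\eta=\Delta t^4/5\le s.
\]
Call a side $S$ \emph{deep} if $\rho(S)<\tau^{R+1}$. Let $\pi$ and $\pi'$ be the numbers of pendant clades of $M$ and $M'$. The following claims also hold with the two networks exchanged.

\textbf{Claim 1:} \emph{$M$ has at most $\pi/(4K)$ deep sides.} Let $n_j$ be the number of clades with $\rho(S)<\tau^j$. For $j\ge1$, such a clade has two near children, both with $\rho<\tau^{j-1}$. Distinct clades have distinct children, so $n_j\le n_{j-1}/2$. A clade counted by $n_1$ has two children that are not leaves. It is thus a branching node in the forest of clades with at least two taxa, whose terminal nodes are the pendant clades. Hence $n_1\le\pi$ and $n_R\le2^{1-R}\pi$. Every deep side has a near child counted by $n_R$. A side is a near child of at most four sides, since at most four other vertices of a cycle are within distance two of a given one. So there are at most $4n_R\le\pi/(4K)$ deep sides.

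\textbf{Claim 2:} \emph{Let $P$ be a side of $M$ but not of $M'$. Let $A_1,A_2\subseteq P$ and $B_1,B_2$ be the sides of $M'$ given by Proposition~\ref{prop:sep} for $P|\X\setminus P$. Then one of these four sides has $\rho<t$ in $M'$.} Otherwise, choose in each a leaf whose correlation with the top is at least $t$. By \eqref{eq:factor}, the determinant or covariance from Proposition~\ref{prop:sep}, evaluated at these leaves, has absolute value at least $\Delta t^4=5\eta$ in $M'$. It is zero in $M$, where $P$ is a side. But the two values differ by at most $4\eta$.

\textbf{Claim 3:} \emph{At most $\pi'/4$ pendant clades of $M$ are not sides of $M'$.} Let $P$ be such a clade, and take $A_i,B_j$ as in Claim~2. Order the leaves of $P$ along their blob in $M$. Consecutive leaves have correlation at least $\gamma\theta^3=2s$ in $M$, and hence at least $s$ in $M'$. Since $\emptyset\ne A_i\subsetneq P$, some consecutive pair has exactly one leaf in $A_i$. So $\rho(A_i)\ge s$ in $M'$ for $i=1,2$. By Claim~2, some $B_j$ is deep. By the last assertion of Proposition~\ref{prop:sep}, its top has correlation at least $\Delta s$ with a leaf of $P$. Each deep side of $M'$ arises in this way for at most $K$ of the disjoint sets $P$, and Claim~1 gives the bound.

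To conclude, assume that $\pi\ge\pi'$. If $\pi\le2$, neither network has a deep side by Claim~1, so they have the same sides by Claim~2.

Let $\pi\ge3$. By Claim~3, at least $3\pi/4$ pendant clades $P$ of $M$ are sides of $M'$, and all but at most one of these are clades of $M'$. Each such clade contains a pendant clade $P'$ of $M'$, and distinct sets $P$ give distinct sets $P'$. If $P'\ne P$, then $P'$ is not a side of $M$. By Claim~3 with the networks exchanged, this happens at most $\pi/4$ times. Hence $P'=P$ in at least $\pi/2-1>0$ cases.
\end{proof}

\subsection{The estimator}

We are ready for the second main result.

\begin{theorem}\label{thm:log}
For all $\theta,f,\gamma>0$ and $\kappa\in(0,1]$ there are a constant $C$ and an estimator with the following property. For every $N\in\mathcal K$ and $\delta\in(0,1)$, the estimator returns $\NN$ with probability at least $1-\delta$ from any number $k\ge C\log(n/\delta)$ of sites generated on $N$ under the CFN model.
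\end{theorem}
\begin{proof}
Let $\eta=\eta(\theta\lambda,f,\gamma)$ be given by Lemma~\ref{lem:compare}, and put
\[
\eps=\min\{2^{-J}\lambda,\;\eta/2,\;\Delta\tau^2\lambda^2/11\}.
\]
For pairwise disjoint sides of a tree of blobs, let $\hat m(S_1,\dots,S_j)$ be the maximum of $|\av{z_1\cdots z_j}|$ over all probes $z_i$ of $S_i$. Say that $N'\in\mathcal K$ \emph{fits} the alignment if its clades can be assigned numbers $\Lambda'(S)\in[\lambda,1]$ such that
\begin{equation}\label{eq:fit}
\bigl|\hat m(S_1,\dots,S_j)-\Lambda'(S_1)\cdots\Lambda'(S_j)\,\E_{N'}[\sigma_{S_1}\cdots\sigma_{S_j}]\bigr|\le\eps
\end{equation}
for any two or four pairwise disjoint clades. Here the probes are computed from $T(N')$. For each of the finitely many topologies and root edges, fitting is a system of polynomial inequalities, so it can be decided.

The estimator finds a network $N'$ that fits. It then applies Algorithm~\ref{alg:cycle} to every vertex of degree at least four in $T(N')$. The observers of a port are now the sides contained in it, and $\hc_{SS'}=\hat m(S,S')$.

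Take $C$ from Lemma~\ref{lem:conc} and assume that all inequalities \eqref{eq:conc} hold. For a side $S$ of $N$, let $\Lambda(S)$ be the largest value of $|q(z)|$ among its probes. Taking maxima in \eqref{eq:conc} gives \eqref{eq:fit} for $N$ and $\Lambda$, even for sides that are not clades. By Lemma~\ref{lem:quality}, $\Lambda(S)\ge\lambda$ for all clades. So $N$ fits.

Let $N'$ be any network that fits. We show that $T(N')=T(N)$. Call a set $S$ \emph{common} if it is a clade of both networks and they have the same sides inside $S$. A common set has the same probes in both networks. Single taxa are common and clades are nested or disjoint, so the maximal common sets partition $\X$. If there are only two of them, then $T(N')=T(N)$.

Otherwise, form $M$ from $N$ by replacing each maximal common set $S$ with a single leaf and multiplying the correlation on its cut-edge by $\Lambda(S)$. Form $M'$ from $N'$ in the same way, using $\Lambda'$. Both networks keep their root edges, and their parameters are bounded below by $\theta\lambda,f,\gamma$. By \eqref{eq:fit}, their moments of order two and four differ by at most $2\eps\le\eta$. A pendant clade of both would give a larger common set, which is impossible. Lemma~\ref{lem:compare} therefore yields $T(M)=T(M')$, and so $T(N)=T(N')$.

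It remains to resolve the cycles. Give an observer $S$ of a port $P$ the weight $\Lambda(S)c_{PS}$. These weights satisfy the first hypothesis of Lemma~\ref{lem:cert}. Every port is a clade or has a near child that is a clade, so it has an observer of weight at least $\tau\lambda$. By Lemma~\ref{lem:cert}(b), the estimator returns $\NN$.
\end{proof}

\begin{corollary}\label{cor:log}
Fix $0<p_0\le p_1\le0.065$ and $\gamma\in(0,1/2]$. Consider the networks with mutation probabilities in $[p_0,p_1]$ and inheritance probabilities at least $\gamma$, excluding those with 3-cycles if \eqref{eq:range} fails. Then $\Theta(\log n)$ sites are necessary and sufficient to reconstruct $\NN$ with probability $1-o(1)$ for all of them.
\end{corollary}
\begin{proof}
The parameter $f$ is bounded below by Proposition~\ref{prop:range}, or directly if there are no 3-cycles. The top of a clade $S$ with $|S|\ge2$ is not a reticulation. If it lies on a cycle, it has a neighbor on the path $v_1\cdots v_m$, and a further cycle vertex has correlation at least $\theta^2$ with it, as in the proof of Lemma~\ref{lem:near}(a). So in all cases $S$ has distinct children $A,B$ with $c_{SA}\ge\theta^2$ and $c_{SB}\ge\theta^3$. Since $0.87^4+0.87^6>1.006$, Theorem~\ref{thm:log} applies with $\kappa=0.006$ and $\delta=1/n$.

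Conversely, there are only $2^{nk}$ alignments, and the class contains $2^{\Omega(n\log n)}$ trees. Hence $k=\Omega(\log n)$ is necessary.
\end{proof}

The threshold 1 in \eqref{eq:ks} cannot be lowered. Already for balanced trees with a common mutation probability $p$ such that $2(1-2p)^2<1$, every method needs $n^{\Omega(1)}$ sites~\cite{mossel}.

\section{Discussion}\label{sec:discussion}

Under the CFN model, level-1 networks have the same two regimes as trees. Polynomially many sites suffice for bounded parameters, and logarithmically many suffice under a Kesten--Stigum condition. Long cycles make some displayed quartets very hard to detect, but these quartets are not needed to recover the network. Recoding nucleotides as purines and pyrimidines turns the Jukes--Cantor and Kimura models into the CFN model, so both theorems also apply to those models, with the recoded parameters.

Three questions remain open. The first is whether the sequence length of Theorem~\ref{thm:log} can be achieved in polynomial time. The second concerns individual networks with $f<0$. Proposition~\ref{prop:range} excludes a uniform guarantee over the ranges that contain them, but bounds in terms of the distance to a non-identifiable parameter may still be possible. The third is whether Proposition~\ref{prop:sep} has an analogue for networks of higher level, which would be the natural first step towards recovering their trees of blobs from short sequences.

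\begin{thebibliography}{99}
\bibitem{brits} J.~Brits, N.~Holtgrefe, L.~van Iersel and S.~Martin. On tree-network distinguishability and full identifiability of phylogenetic networks. arXiv:2607.12919, 2026.
\bibitem{equivariant} M.~Casanellas, J.~Fern\'andez-S\'anchez, E.~Gross, B.~Hollering and S.~Sullivant. Phylogenetic networks evolving under equivariant models. arXiv:2612.22781, 2026.
\bibitem{cover} T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}, 2nd edition. Wiley, 2006.
\bibitem{pfaffian} J.~Cummings, E.~Gross, B.~Hollering, S.~Martin and I.~Nometa. The Pfaffian structure of CFN phylogenetic networks. arXiv:2312.07450, 2023.
\bibitem{cunningham} W.~H. Cunningham. Decomposition of directed graphs. \emph{SIAM J. Algebraic Discrete Methods} 3, 1982.
\bibitem{dmr} C.~Daskalakis, E.~Mossel and S.~Roch. Evolutionary trees and the Ising model on the Bethe lattice: a proof of Steel's conjecture. \emph{Probab. Theory Related Fields} 149, 2011.
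\bibitem{essw} P.~L. Erd\H{o}s, M.~A. Steel, L.~A. Sz\'ekely and T.~J. Warnow. A few logs suffice to build (almost) all trees (I). \emph{Random Structures Algorithms} 14, 1999.
\bibitem{ekps} W.~Evans, C.~Kenyon, Y.~Peres and L.~J. Schulman. Broadcasting on trees and the Ising model. \emph{Ann. Appl. Probab.} 10, 2000.
\bibitem{source} M.~Frohn, N.~Holtgrefe, L.~van Iersel, M.~Jones and S.~Kelk. Bounds on the sequence length sufficient to reconstruct binary level-1 phylogenetic networks under the CFN model. arXiv:2511.22736, 2025.
\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.
\bibitem{snj} A.~Jaffe, N.~Amsel, Y.~Aizenbud, B.~Nadler, J.~T. Chang and Y.~Kluger. Spectral neighbor joining for reconstruction of latent tree models. \emph{SIAM J. Math. Data Sci.} 3, 2021.
\bibitem{matsen} F.~A. Matsen and M.~Steel. Phylogenetic mixtures on a single tree can mimic a tree of another topology. \emph{Syst. Biol.} 56, 2007.
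\bibitem{mhr} R.~Mihaescu, C.~Hill and S.~Rao. Fast phylogeny reconstruction through learning of ancestral sequences. \emph{Algorithmica} 66, 2013.
\bibitem{mossel} E.~Mossel. Phase transitions in phylogeny. \emph{Trans. Amer. Math. Soc.} 356, 2004.
\bibitem{rochsly} S.~Roch and A.~Sly. Phase transition in the sample complexity of likelihood-based phylogeny inference. \emph{Probab. Theory Related Fields} 169, 2017.
\bibitem{rochwang} S.~Roch and K.-C. Wang. Circular networks from distorted metrics. arXiv:1707.05722, 2017.
\bibitem{afc} T.~Warnow, B.~M.~E. Moret and K.~St.~John. Absolute convergence: true trees from short sequences. \emph{Proc. SODA}, 2001.
\bibitem{snps} T.~Warnow, Y.~Tabatabaee and S.~N. Evans. Advances in estimating level-1 phylogenetic networks from unrooted SNPs. \emph{J. Comput. Biol.} 32, 2025.
\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:range}}\label{app:range}

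The example below is related to the observation of Matsen and Steel~\cite{matsen} that a CFN mixture on one tree can imitate another tree.

\begin{proof}
Put $t=1-2p_0$ and $\phi(x)=t^4(1+x)^2/(4x)$. The function $\phi$ is decreasing on $(0,1]$, with $\phi(1-2p_1)=\mu$ and $\phi(t)<1$.

Consider a 3-cycle $r,v_1,v_2$ with $c_{12}=x$ and cut-edge $e$ at $r$. Then $c_{r1}+c_{r2}=(\alpha_1+\beta_2)(1+x)\le t(1+x)$. By the inequality of arithmetic and geometric means, $\theta(e)^2c_{r1}c_{r2}/x\le\phi(x)\le\mu$. This proves the first claim.

If $\mu\ge1$, choose $x\in[1-2p_1,t]$ with $\phi(x)=1$, that is, $t^2(1+x)/2=\sqrt x$. Take a 3-cycle $r,v_1,v_2$ with inheritance probabilities $1/2$. Attach leaves $a$ and $b$ to $v_1$ and $v_2$, and join $r$ to a vertex $w$ that is adjacent to two more leaves $c$ and $d$. Give the edge $v_1v_2$ correlation $x$, the edges $wc$ and $wd$ correlation $t\sqrt x$, and all other edges correlation $t$. These values lie in $[x,t]$, because $\sqrt x\le t$.

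Both $v_1$ and $v_2$ have correlation $t^2(1+x)/2=\sqrt x$ with $w$. Hence all six pairs of leaves have correlation $t^2x$. Odd moments vanish and there is only one moment of order four, so the leaf distribution is invariant under all permutations of the leaves. Exchanging $b$ and $c$ thus preserves the distribution and changes $\NN$ from $ab|cd$ to $ac|bd$. For larger $n$, replace $a$ by the same tree in both networks.
\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

As in~\cite{mossel}, we hide the feature to be recovered behind complete binary trees. We use Fano's inequality~\cite{cover} in the following form. If one of $q$ laws $P_1,\dots,P_q$ is chosen uniformly and $P_0$ is any law, then the chosen law is identified from a sample with probability at most $(\max_j\mathrm{KL}(P_j\|P_0)+\log2)/\log q$.

\begin{proof}
Let $x=\sqrt{1-f}$. A \emph{gadget} consists of a 4-cycle $r,v_1,v_2,v_3$ whose vertices are joined, in this order, to the roots $w_0,w_1,w_2,w_3$ of four complete binary trees of height $d$. Put $\gamma(v_1r)=\gamma$, $\theta(v_1v_2)=x$ and $\theta(v_1w_1)=\theta/x\le x$. All other edges in the construction have correlation $\theta$.

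Take $q$ gadgets and choose in the $j$th one a leaf $y_j$ below $w_3$. Add a path $y_0y_1\cdots y_{q+1}$, where $y_0$ and $y_{q+1}$ are new leaves. The result is a network $N_0$ with root edge $y_0y_1$. Let $N_j$ be obtained from it by exchanging the labeled trees at $w_1$ and $w_2$ in gadget $j$. The graphs $\NN_1,\dots,\NN_q$ are distinct. After deleting an edge of a switching, each endpoint reaches a leaf within $d+2$ steps inside its gadget, or within four steps using the added path. So the depth is at most $d+3$.

Consider one complete binary tree of height $d$, and let $\nu$ be the law of its leaves. Given root state $\sigma$, this law has density $1+\sigma L$ with respect to $\nu$, where $|L|\le1$ and $\E_\nu L=0$. Let $\chi_d=\E_\nu L^2$, so that $\chi_0=1$. If $\nu',\nu''$ and $L',L''$ belong to the two subtrees, then $\nu$ has density $1+\theta^2L'L''$ with respect to $\nu'\otimes\nu''$, and $L=\theta(L'+L'')/(1+\theta^2L'L'')$. Hence
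\[
\chi_d=\E_{\nu'\otimes\nu''}\frac{\theta^2(L'+L'')^2}{1+\theta^2L'L''}\le\frac{2\theta^2}{1-\theta^2}\chi_{d-1},\qquad\text{so that}\qquad\chi_d\le(3\theta^2)^d .
\]

With respect to $\nu^{\otimes4}$, the leaves of a gadget have density $\E\prod_{i=0}^3(1+\sigma_{w_i}L_i)$, where the expectation is over the states of the $w_i$. Conditioning on the states of the cycle shows that this density is at least $(1-\theta)^3(1-\theta/x)>1/32$. A direct calculation gives
\[
c_{w_1w_3}=c_{w_2w_3}=\theta^3,\qquad c_{w_0w_1}-c_{w_0w_2}=\gamma f\theta^3/x=:\xi .
\]
The exchange therefore changes the density by $\xi L_0(L_2-L_1)$. Since $\xi^2\le\gamma^2f^2/32$, the $\chi^2$-divergence between the two gadget laws is at most $32\cdot2\xi^2\chi_d^2\le2\gamma^2f^2(9\theta^4)^d$. The same bound holds for the Kullback--Leibler divergence.

Reveal also the states of $y_1,\dots,y_q$, which can only increase divergences. The leaf patterns of the gadgets, each multiplied by the state of its $y_j$, are independent of each other and of the states on the added path. Only one of these patterns changes its law between $N_0$ and $N_j$. For $k$ sites, the divergence of $N_j$ from $N_0$ is thus at most $2k\gamma^2f^2(9\theta^4)^d$. By Fano's inequality and $q\ge16$, success probability $1/2$ requires this to be at least $\frac14\log q$.
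\end{proof}

\end{document}
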